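# CODERIVATIVES OF EFFICIENT POINT MULTIFUNCTIONS AT STRICTLY POSITIVE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong and Yao estimated the Fréchet coderivative of the efficient point multifunction at uniformly positive multipliers. No such multiplier exists for the usual order of $\ell^q$, $L^q[0,1]$ ($q>1$) or $C[0,1]$. Under a local domination property, we extend their estimate to all strictly positive multipliers in any ordered Banach space, for calm objectives with tame range. A set is tame if it lies in the range of a map whose scalarizations are all definable in one o-minimal structure. The key result is that the normalized secants of a tame set form a relatively compact set. Exact formulae follow for differentiable objectives with a calm selection of efficient solutions, and for locally Lipschitzian convex problems with closed graph. For finite-dimensional parameters and decisions, and closed, locally bounded constraints, the extension is optimal. The multipliers valid for all objectives in a Denjoy–Carleman class are exactly the strictly positive ones if the class is quasianalytic, and exactly the uniformly positive ones otherwise.

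*Key words and phrases:* Parametric vector optimization, Efficient point multifunction, Fréchet coderivative, Strictly positive functional, O-minimal structure.

## 1. INTRODUCTION

Let $P,X,Y$ be Banach spaces and let $K\subset Y$ be a pointed closed convex cone. Write $y\preceq y'$ when $y'-y\in K$. Given $f:P\times X\to Y$ and $C:P\rightrightarrows X$, we study the problem

$$\min\nolimits_K\{f(p,x)\mid x\in C(p)\}\tag{1.1}$$

with parameter $p\in P$. Its feasible value multifunction and its *efficient point multifunction* are

$$F(p):=f(p,C(p)),\qquad \mathcal F(p):=\{y\in F(p)\mid F(p)\cap(y-K)=\{y\}\}.$$

Let $K^*$ be the cone of functionals in $Y^*$ that are nonnegative on $K$. Its *uniformly positive* and *strictly positive* elements form the sets

$$K^*_{up}:=\{y^*\mid \exists\beta>0\ \forall k\in K:\ \langle y^*,k\rangle\ge\beta\|k\|\},\qquad K^\#:=\{y^*\mid \langle y^*,k\rangle>0\ \ \forall k\in K\setminus\{0\}\}.$$

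Fix $\bar z=(\bar p,\bar x)\in\operatorname{gph}C$ with $\bar y=f(\bar z)\in\mathcal F(\bar p)$. The main theorem of Chuong and Yao [6, Theorem 3.6] asserts, for $y^*\in K^*_{up}$ and $f$ calm at $\bar z$, and under the domination property, that

$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)\subset\bigcap_{(p^*,x^*)\in\widehat\partial^+\langle y^*,f\rangle(\bar z)}\big[p^*+\widehat D^*C(\bar z)(x^*)\big].\tag{1.2}$$

For differentiable $f$, and under a selection hypothesis, it asserts that

$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)=\nabla_pf(\bar z)^*y^*+\widehat D^*C(\bar z)\big(\nabla_xf(\bar z)^*y^*\big).\tag{1.3}$$

Both the domination and the selection hypothesis need correction (Example 3.6), and we use corrected forms throughout.

Sensitivity of $\mathcal F$ has been studied through tangent cones by Tanino [16], Shi [15], Bednarczuk and Song [4], Luc, Soleimani-damaneh and Zamani [11] and, at second order, Bao and Cao [3]. The coderivative approach is due to Huy, Mordukhovich and Yao [10], and was developed for set-valued objectives by Xue, Li, Liao and Yao [18]. In finite dimensions, Xue [17] obtained formulae with multipliers in the whole space, and An, Hung and Tuyen [2] treated convex problems.

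To our knowledge, the existing versions of (1.2) and (1.3) for infinite-dimensional $Y$ all require $y^*\in K^*_{up}$. This is a severe restriction. In $\ell^q$ and $L^q[0,1]$ with $1<q\le\infty$, and in $C[0,1]$, a sum of $n$ disjointly supported positive unit vectors has norm $o(n)$. Hence $K^*_{up}=\emptyset$ and the formulae say nothing, although these spaces have many strictly positive functionals.

This paper determines when $K^*_{up}$ can be replaced by $K^\#$. The two sets coincide if $\dim Y<\infty$, so the question concerns infinitely many criteria. The results are as follows.

- Under local domination, (1.2) holds on an open dense subset of $K^*$ containing $K^\#$, provided that $f$ is calm and the values of $F$ lie locally in a tame set (Theorem 3.5). This covers analytic objectives in finitely many bounded variables and many nonsmooth ones. The constraints need not be definable, and the order is arbitrary.
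- Under local domination, (1.3) holds on such a set if $f$ is differentiable, the efficient solutions have a calm selection, and either the values are tame or $\nabla_xf(\bar z)$ is compact (Theorem 3.5).
- For finite-dimensional $P,X$ and closed, locally bounded constraints, a Denjoy–Carleman class of objectives allows exactly the multipliers in $K^\#$ if it is quasianalytic, and exactly those in $K^*_{up}$ otherwise (Theorem 4.2). In this setting a limiting coderivative estimate also holds on $K^\#$ for tame $C^1$ objectives (Theorem 4.1).
- For locally Lipschitzian convex problems with tame values and closed $\operatorname{gph}F$, an exact formula holds on $K^\#$ without domination, selection or differentiability assumptions (Theorem 4.3).

The main new ingredient is the compactness of the secant directions of tame sets (Theorem 3.2). Its last step follows an idea behind the theorem of Fonf and Zanco [9] that bounded overcomplete sequences are relatively compact. Directional compactness itself is a familiar *assumption* in the primal theory; see [4]. The "steep sequences" used below are related to Shi's derivative [15], and their absence is a local parametric form of the super efficiency of Borwein and Zhuang [5].

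Section 2 collects definitions and quoted results. Section 3 proves the compactness theorem and the general formulae. Section 4 treats special classes of problems and proves optimality.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

Products carry the sum norm, $B_\delta(y)$ is a closed ball, and $d(\cdot\,;\Omega)$ is the distance to $\Omega$, with $d(\cdot\,;\emptyset)=\infty$. As in [12], the *$\varepsilon$-normals* to $\Omega$ at $\bar a\in\Omega$ are

$$\widehat N_\varepsilon(\bar a;\Omega):=\Big\{a^*\ \Big|\ \limsup_{a\xrightarrow{\Omega}\bar a}\frac{\langle a^*,a-\bar a\rangle}{\|a-\bar a\|}\le\varepsilon\Big\},\qquad\widehat N:=\widehat N_0 .$$

The *Fréchet coderivative* of $G:P\rightrightarrows Y$ is

$$\widehat D^*G(\bar p,\bar y)(y^*):=\{u^*\mid(u^*,-y^*)\in\widehat N((\bar p,\bar y);\operatorname{gph}G)\}.$$

The *limiting coderivative* $D^*_NG$ is defined in the same way from weak\* sequential limits of $\varepsilon_n$-normals at points of the graph tending to $(\bar p,\bar y)$, where $\varepsilon_n\downarrow0$.

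For a real function $\varphi$, the set $\widehat\partial^+\varphi(\bar z)$ consists of all $z^*$ with $\varphi(z)\le\varphi(\bar z)+\langle z^*,z-\bar z\rangle+o(\|z-\bar z\|)$. A map $s$ is *calm* at $\bar a$ if $\|s(a)-s(\bar a)\|\le\ell\|a-\bar a\|$ for some $\ell$ and all $a$ near $\bar a$ in its domain.

**Definition 2.1.** (i) *Local domination* holds at $(\bar p,\bar y)\in\operatorname{gph}\mathcal F$ if

$$d\big(\bar y;\mathcal F(p)\cap(y-K)\big)\to0\quad\text{as }(p,y)\xrightarrow{\operatorname{gph}F}(\bar p,\bar y).$$

(ii) A *calm efficient selection* through $\bar x$ is a map $s:\operatorname{gph}\mathcal F\to X$ that is calm at $(\bar p,\bar y)$ and satisfies $s(\bar p,\bar y)=\bar x$, $s(p,y)\in C(p)$ and $f(p,s(p,y))=y$.

Local domination follows from the domination property $F(p)\subset\mathcal F(p)+K$ near $\bar p$ together with order semicontinuity of $\mathcal F$, a notion used in [10].

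An *o-minimal structure* is a sequence of Boolean algebras $\mathcal S_N$ of subsets of $\mathbb R^N$ that contains the semialgebraic sets, is closed under products and projections, and in which $\mathcal S_1$ consists of the finite unions of points and intervals. Its sets, and the functions whose graphs belong to it, are called *definable*. By the cell decomposition theorem [8, Chapter 3], every definable subset of $\mathbb R^{j-1}\times\mathbb R$ is a finite disjoint union of sets

$$\{(t,s)\mid t\in B,\ s=\alpha(t)\}\quad\text{and}\quad\{(t,s)\mid t\in B,\ \alpha(t)<s<\beta(t)\}.\tag{2.1}$$

Here $B$ and the functions $\alpha<\beta$ are definable, and $\alpha\equiv-\infty$ or $\beta\equiv+\infty$ is allowed in sets of the second kind.

**Definition 2.2.** A map $h:D\subset\mathbb R^N\to Y$ is *weakly definable* if all the functions $\langle y^*,h\rangle$, $y^*\in Y^*$, are definable in one o-minimal structure. A subset of $Y$ is *tame* if it is contained in the range of a weakly definable map.

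Let $M=(M_j)$ be a nondecreasing, logarithmically convex sequence with $M_0=1$. A smooth map $h:\mathbb R^N\to Y$ belongs to the *Denjoy–Carleman class* $C^M$ if on each compact set

$$\|\partial^\alpha h\|\le ab^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all multi-indices }\alpha,$$

with suitable constants $a,b$. The class is *quasianalytic* if

$$\sum_j\frac{M_j}{(j+1)M_{j+1}}=\infty .\tag{2.2}$$

The choice $M_j\equiv1$ gives the real analytic maps. We use two known facts.

- If (2.2) holds, the restrictions of all real $C^M$ functions to compact boxes are definable in one o-minimal structure [13]; see [7] for the analytic case.
- If (2.2) fails, the algebra of real $C^M$ functions on $\mathbb R$ contains a nonzero function with compact support [14, Chapter 19].

Thus analytic and quasianalytic Banach-valued maps are weakly definable on compact boxes. If $h$ is weakly definable on $D$ and $\phi:P\times X\to D$ is *any* map, then $h\circ\phi$ has tame range.

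**Lemma 2.3.** *Let $(v_n)$ be a bounded sequence in $Y$ with no norm-convergent subsequence. Then there are a subsequence $(v_{n_j})$ and a bounded sequence $(v_j^*)\subset Y^*$ with $\langle v_i^*,v_{n_j}\rangle=\delta_{ij}$.*

*Proof.* We may assume that $\inf\|v_n\|>0$. By the Kadec–Pełczyński theorem [1, Theorem 1.5.6], a bounded set at positive distance from $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$. The coefficient functionals of such a basic sequence are uniformly bounded and extend to $Y$ with the same norms. Reordering preserves biorthogonality, so we are done if $\{v_n\}$ contains a basic sequence.

Otherwise, by the Eberlein–Šmulian theorem, a subsequence converges weakly to some $v$. Its image in $Y/\mathbb Rv$ is weakly null. This image is eventually bounded away from $0$, since otherwise $(v_n)$ would have a norm-convergent subsequence. It therefore contains a basic sequence, and we compose the coefficient functionals with the quotient map. ∎

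## 3. FRÉCHET CODERIVATIVES OF $\mathcal F$ IN GENERAL PROBLEMS

We first show that definable sets cannot cut out all subsequences of a given sequence. For a structure generated by countably many sets, this follows from the finite Vapnik–Chervonenkis dimension of definable families [8, Chapter 5]. Analytic objectives require uncountably many generators, so we give a proof for arbitrary structures.

**Lemma 3.1.** *Let $(\mathcal S_j)$ be an o-minimal structure and let $(a_n)$ be a sequence in $\mathbb R^N$. Then some subset of $\mathbb N$ is not of the form $\{n\mid a_n\in S\}$ with $S\in\mathcal S_N$.*

*Proof.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and equip $\ell^\infty$ with the semi-inner product

$$(\xi,\eta):=\lim_{k\to\mathcal U}\frac1k\sum_{n\le k}\xi_n\eta_n .$$

Factoring out the null vectors and completing gives a Hilbert space $H$. It is not separable, because the sequences $(\cos n\theta)_n$, $0<\theta<\pi$, are pairwise orthogonal and have squared norm $1/2$.

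For $0\le j\le N$ and $S\in\mathcal S_j$, let $\chi_S$ be the $0$–$1$ sequence whose $n$th term is $1$ exactly when the first $j$ coordinates of $a_n$ form a point of $S$. Let $H_j\subset H$ be the closed span of these sequences. The space $H_0$ consists of the constants. We show by induction that every $H_j$ is separable.

Call $A\in\mathcal S_j$ a *lower set* if $(t,s)\in A$ and $s'\le s$ imply $(t,s')\in A$. Each set in (2.1) is the difference of two nested lower sets. Hence the vectors $\chi_A$, with $A$ a lower set, span a dense subspace of $H_j$.

Let $A,A'$ be lower sets. For every $t\in\mathbb R^{j-1}$, one of the sections $A_t,A'_t\subset\mathbb R$ contains the other. The set $B:=\{t\mid A'_t\subset A_t\}$ is the complement of the projection of $A'\setminus A$, so $B\in\mathcal S_{j-1}$. The sequence $\sigma:=2\chi_B-1$ is a unit vector of $H_{j-1}$, and termwise

$$(\chi_A-\chi_{A'})^2=(\chi_A-\chi_{A'})\,\sigma .$$

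If $\Pi$ denotes the orthogonal projection onto $H_{j-1}$, it follows that

$$\|\chi_A-\chi_{A'}\|^2=(\chi_A-\chi_{A'},\sigma)\le\|\Pi\chi_A-\Pi\chi_{A'}\|.\tag{3.1}$$

Since $H_{j-1}$ is separable, countably many lower sets give a dense subset of $\{\Pi\chi_A\mid A\text{ lower}\}$. By (3.1), the same sets give a dense subset of $\{\chi_A\mid A\text{ lower}\}$. Thus $H_j$ is separable.

If every subset of $\mathbb N$ had the stated form, $H_N$ would contain all $0$–$1$ sequences. These span a uniformly dense subspace of $\ell^\infty$, so $H_N=H$, a contradiction. ∎

For $E\subset Y$, put $\operatorname{dir}E:=\operatorname{cl}\{e/\|e\|\mid e\in E\setminus\{0\}\}$.

**Theorem 3.2.** *Let $E\subset Y$ be tame. Then $\operatorname{dir}(E-E)$ is compact, and so is $\operatorname{dir}(\bar y-E)$ for every $\bar y\in Y$. In particular, bounded subsets of $E$ are relatively compact.*

*Proof.* If $h$ is weakly definable, so are $a\mapsto\bar y-h(a)$ and $(a,a')\mapsto h(a)-h(a')$. It is therefore enough to prove that $\operatorname{dir}h(D)$ is compact for every weakly definable $h:D\to Y$.

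Suppose not. Then there are $a_n\in D$ such that $v_n:=h(a_n)/\|h(a_n)\|$ has no convergent subsequence. By Lemma 2.3 we may assume that $\langle v_i^*,v_n\rangle=\delta_{in}$ with $(v_i^*)$ bounded. For $J\subset\mathbb N$, put

$$y_J^*:=\sum_{i\in J}2^{-i}v_i^*,\qquad S_J:=\{a\in D\mid\langle y_J^*,h(a)\rangle\ne0\}.$$

The set $S_J$ is definable, and $a_n\in S_J$ exactly when $n\in J$. This contradicts Lemma 3.1.

The last assertion follows from $E\cap B_R(0)\subset\{0\}\cup[0,R]\cdot\operatorname{dir}E$. ∎

Next we isolate the property of a multiplier that allows one to pass from $\mathcal F$ to $F$.

**Definition 3.3.** A sequence $(p_n,y_n)\to(\bar p,\bar y)$ in $\operatorname{gph}\mathcal F$ is *steep* if $y_n\ne\bar y$ and

$$\|p_n-\bar p\|+d(\bar y-y_n;K)=o(\|y_n-\bar y\|).$$

Its *directions* are $v_n:=(\bar y-y_n)/\|\bar y-y_n\|$. A functional $y^*\in K^*$ is *admissible* if $\liminf\langle y^*,v_n\rangle>0$ for every steep sequence.

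Since $\|v_n\|=1$ and $d(v_n;K)\to0$, every element of $K^*_{up}$ is admissible.

**Proposition 3.4.** *Assume local domination at $(\bar p,\bar y)$. For every admissible $y^*$,*

$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)=\widehat D^*F(\bar p,\bar y)(y^*).\tag{3.2}$$

*If this set is nonempty for one admissible $y^*$, then all elements of $K^*$ are admissible.*

*Proof.* Translate so that $(\bar p,\bar y)=(0,0)$. The inclusion $\supset$ holds because $\operatorname{gph}\mathcal F\subset\operatorname{gph}F$.

Let $u^*\in\widehat D^*\mathcal F(0,0)(y^*)$ with $y^*$ admissible. Along a steep sequence we would have

$$\frac{\langle u^*,p_n\rangle-\langle y^*,y_n\rangle}{\|p_n\|+\|y_n\|}=\langle y^*,v_n\rangle+o(1).$$

The left side has upper limit at most $0$, contrary to admissibility. So there is no steep sequence, which proves the last assertion.

Now let $(p_n,y_n)\to(0,0)$ in $\operatorname{gph}F$ with $t_n:=\|p_n\|+\|y_n\|>0$. For large $n$, local domination provides $y_n'\in\mathcal F(p_n)$ with $y_n'\preceq y_n$ and $y'_n\to0$. Then $\|p_n\|+d(-y_n';K)\le t_n$. Hence $\|y_n'\|=O(t_n)$, since otherwise $(p_n,y_n')$ would have a steep subsequence. As $y^*\in K^*$,

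$$\langle u^*,p_n\rangle-\langle y^*,y_n\rangle\le\langle u^*,p_n\rangle-\langle y^*,y_n'\rangle\le o(\|p_n\|+\|y_n'\|)=o(t_n).$$

Thus $u^*\in\widehat D^*F(0,0)(y^*)$. ∎

The main theorem uses either of the following conditions.

**(T)** There are a tame set $E\subset Y$ and $\ell\ge0$ such that $d(y;E)\le\ell\|p-\bar p\|$ for all $(p,y)\in\operatorname{gph}\mathcal F$ near $(\bar p,\bar y)$.

**(S)** The map $f$ is Fréchet differentiable at $\bar z$, the operator $\nabla_xf(\bar z)$ is compact, and there is a calm efficient selection through $\bar x$.

Condition (T) holds if $F(U)\cap V$ is tame for some neighborhoods $U$ of $\bar p$ and $V$ of $\bar y$. It also holds if $f(\bar p,C(U))$ is tame and $f$ is Lipschitzian in $p\in U$, uniformly in $x\in C(U)$.

**Theorem 3.5.** *Let $\bar z=(\bar p,\bar x)\in\operatorname{gph}C$ and $\bar y=f(\bar z)\in\mathcal F(\bar p)$, and assume local domination at $(\bar p,\bar y)$. If* (T) *or* (S) *holds, then there is a set $W\supset K^\#$, relatively open and dense in $K^*$ for the norm topology, with the following properties.*

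(i) *For $y^*\in W$, equality* (3.2) *holds. If $f$ is calm at $\bar z$, the estimate* (1.2) *holds.*

(ii) *If $f$ is Fréchet differentiable at $\bar z$ and there is a calm efficient selection through $\bar x$, then* (1.3) *holds for $y^*\in W$.*

(iii) *If $\widehat D^*\mathcal F(\bar p,\bar y)(w)\neq\emptyset$ for some $w\in W$, then* (i) *and* (ii) *hold for every $y^*\in K^*$.*

*Without* (T) *and* (S)*, assertions* (i)–(iii) *hold with $W=K^*_{up}$.*

*Proof.* We first find a compact set $\Sigma_0$ such that $d(v_n;\Sigma_0)\to0$ for every steep sequence.

Under (T), take $\Sigma_0:=\operatorname{dir}(\bar y-E)$, which is compact by Theorem 3.2. Along a steep sequence there are $e_n\in E$ with $\|e_n-y_n\|=o(\|y_n-\bar y\|)$, and the required property follows.

Under (S), let $s$ be the selection, $\ell$ its calmness constant, and $x_n:=s(p_n,y_n)$. Along a steep sequence, $\|x_n-\bar x\|\le2\ell\|y_n-\bar y\|$ for large $n$. Differentiability then gives

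$$v_n=\nabla_xf(\bar z)\frac{\bar x-x_n}{\|y_n-\bar y\|}+o(1).$$

So we may take $\Sigma_0:=\operatorname{cl}\nabla_xf(\bar z)\big(B_{2\ell}(0)\big)$.

In both cases put

$$\Sigma:=\{k\in K\cap\Sigma_0\mid\|k\|=1\},\qquad W:=\{y^*\in K^*\mid\langle y^*,k\rangle>0\ \ \forall k\in\Sigma\}.$$

Every subsequence of the directions of a steep sequence has a cluster point in $\Sigma$, so all elements of $W$ are admissible. Clearly $K^\#\subset W$, and $W$ is open in $K^*$ because $\Sigma$ is compact.

For $k\in\Sigma$ we have $-k\notin K$, so by separation some element of $K^*$ is positive at $k$. By compactness, a finite sum $w_0$ of such functionals lies in $W$. Since $y^*+\tau w_0\in W$ for all $y^*\in K^*$ and $\tau>0$, the set $W$ is dense in $K^*$.

It remains to prove (i) and (ii) for every admissible $y^*$. Then (iii) follows from Proposition 3.4, and the final sentence from the admissibility of the elements of $K^*_{up}$.

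(i) Equality (3.2) is Proposition 3.4. The rest is the argument of [6, Proposition 3.3]. Let $u^*\in\widehat D^*F(\bar p,\bar y)(y^*)$ and $(p^*,x^*)\in\widehat\partial^+\langle y^*,f\rangle(\bar z)$. As $z=(p,x)\to\bar z$ in $\operatorname{gph}C$, calmness of $f$ gives

$$\langle u^*,p-\bar p\rangle\le\langle y^*,f(z)-\bar y\rangle+o(\|z-\bar z\|)\le\langle(p^*,x^*),z-\bar z\rangle+o(\|z-\bar z\|).$$

Hence $u^*-p^*\in\widehat D^*C(\bar z)(x^*)$.

(ii) The inclusion $\subset$ follows from (i). If $u^*$ belongs to the right side of (1.3), then $(u^*,0)-\nabla f(\bar z)^*y^*\in\widehat N(\bar z;\operatorname{gph}C)$. For $(p,y)\to(\bar p,\bar y)$ in $\operatorname{gph}\mathcal F$, put $z:=(p,s(p,y))$. Then

$$\langle u^*,p-\bar p\rangle-\langle y^*,y-\bar y\rangle\le o(\|z-\bar z\|)=o(\|p-\bar p\|+\|y-\bar y\|),$$

so $u^*\in\widehat D^*\mathcal F(\bar p,\bar y)(y^*)$. ∎

The next example explains why Definition 2.1 differs from the hypotheses printed in [6, Theorem 3.6].

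**Example 3.6.** Let $P=X=Y=\mathbb R$, $K=\mathbb R_+$, $\bar z=(0,0)$ and $y^*=1$.

(a) Take $f(p,x)=x$, $C(0)=\{0\}$ and $C(p)=\{0,-1/|p|\}$ for $p\ne0$. The domination property holds, but $(0,0)$ is isolated in $\operatorname{gph}\mathcal F$. The left side of (1.2) is $\mathbb R$ and the right side is $\{0\}$. So domination alone is insufficient.

(b) Take $f(p,x)=px$ and $C(p)=[-1,1]$, so that $\mathcal F(p)=\{-|p|\}$. The left side of (1.3) is empty and the right side is $\{0\}$. So a calm selection of $C$ is insufficient.

Local domination is often automatic. Recall that $f$ is *$K$-convex* if $f(tz+(1-t)z')\preceq tf(z)+(1-t)f(z')$ for all $z,z'$ and $t\in[0,1]$.

**Proposition 3.7.** *Let $\bar y\in\mathcal F(\bar p)$, and let $U$ be a neighborhood of $\bar p$ such that $\operatorname{gph}F\cap(U\times Y)$ is closed. Local domination holds at $(\bar p,\bar y)$ in each of the following cases.*

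(i) *$F(U)$ is relatively compact, for instance bounded and tame.*

(ii) *$F(U)\cap V$ is tame for a neighborhood $V$ of $\bar y$, and for $p\in U$ the set $C(p)$ is convex and $f(p,\cdot)$ is continuous and $K$-convex.*

*Proof.* Let $(p_n,y_n)\to(\bar p,\bar y)$ in $\operatorname{gph}F$ with $p_n\in U$, and put $S_n:=F(p_n)\cap(y_n-K)$. These sets are closed. Every cluster point of a sequence $y_n'\in S_n$ lies in $F(\bar p)\cap(\bar y-K)=\{\bar y\}$. We claim that, for each small $\delta>0$, the set $S_n$ is compact and contained in $B_\delta(\bar y)$ for large $n$.

In case (i) this is immediate. In case (ii), let $B_\delta(\bar y)\subset V$. The set $F(U)\cap B_\delta(\bar y)$ is relatively compact by Theorem 3.2. Each $S_n$ is a continuous image of a convex set, so it is connected, and it contains $y_n$. If infinitely many $S_n$ left $B_\delta(\bar y)$, they would contain points at distance exactly $\delta$ from $\bar y$. These points would have a cluster point different from $\bar y$, which is impossible. The claim follows.

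By Zorn's lemma, a nonempty compact set has a minimal element for $\preceq$. A minimal element of $S_n$ belongs to $\mathcal F(p_n)\cap(y_n-K)$, which completes the proof. ∎

Neither tameness in (T) nor compactness in (S) can be omitted.

**Example 3.8.** Let $P=X=\mathbb R$, $Y=L^2[0,1]$, $K=L^2_+$ and $y^*\equiv1\in K^\#$. Take $\bar z=(0,0)$ and

$$f(p,x)(t):=-\big(\max\{x-t,0\}\big)^2,\qquad C(p):=\{x\in[0,1]\mid x^3\le p\}.$$

Local domination holds by Proposition 3.7(i). For $0\le x\le1$ and $p=x^3$, the only point $y$ of $\mathcal F(p)$ satisfies $\|y\|=(x^5/5)^{1/2}$ and $\langle y^*,y\rangle=-x^3/3$. Thus the left side of (1.2) is $\mathbb R$. Since $\nabla f(\bar z)=0$ and $(p,0)\in\operatorname{gph}C$ for $p\ge0$, the right side lies in $(-\infty,0]$. So a semialgebraic integrand is no substitute for tameness.

Now take $X=Y$, the objective $(p,x)\mapsto x$, and the multifunction $F$ just constructed as the constraint. All of (S) holds except compactness, and (1.2) fails for the same reason.

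## 4. CODERIVATIVES OF $\mathcal F$ IN SPECIAL CLASSES OF PROBLEMS

Theorem 3.5 requires no particular description of $C$. The expressions for $\widehat D^*C$ under operator, finite and infinite functional constraints in [6, Section 4] can therefore be inserted into it. We turn to classes in which domination need not be assumed.

### 4.1. Finite-dimensional parameters and decisions

In this subsection and the next we assume:

**(H)** $P$ and $X$ are finite-dimensional, $f$ is continuously differentiable, $\operatorname{gph}C$ is closed, and $C(U)$ is bounded for a compact neighborhood $U$ of $\bar p$.

Then $\operatorname{gph}F\cap(U\times Y)$ is compact. By Proposition 3.7(i), local domination holds at every $(p,y)\in\operatorname{gph}\mathcal F$ with $p\in\operatorname{int}U$. For $\bar y\in\mathcal F(\bar p)$, put $S:=\{x\in C(\bar p)\mid f(\bar p,x)=\bar y\}$.

**Theorem 4.1.** *Assume* (H)*, and let $F(U)$ be tame, as it is when $f$ is analytic or of a quasianalytic class $C^M$. Then for all $\bar y\in\mathcal F(\bar p)$ and $y^*\in K^\#$,*

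$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)\subset\bigcap_{x\in S}\Big[\nabla_pf(\bar p,x)^*y^*+\widehat D^*C(\bar p,x)\big(\nabla_xf(\bar p,x)^*y^*\big)\Big],\tag{4.1}$$

$$D_N^*\mathcal F(\bar p,\bar y)(y^*)\subset\bigcup_{x\in S}\Big[\nabla_pf(\bar p,x)^*y^*+D_N^*C(\bar p,x)\big(\nabla_xf(\bar p,x)^*y^*\big)\Big].\tag{4.2}$$

*Proof.* Inclusion (4.1) is Theorem 3.5(i), applied at each $x\in S$.

Let $u^*\in D^*_N\mathcal F(\bar p,\bar y)(y^*)$. There are $(p_n,y_n)\to(\bar p,\bar y)$ in $\operatorname{gph}\mathcal F$, positive numbers $\varepsilon_n\to0$, and

$$(u_n^*,-y_n^*)\in\widehat N_{\varepsilon_n}\big((p_n,y_n);\operatorname{gph}\mathcal F\big)$$

with $u_n^*\to u^*$ and $y_n^*\to y^*$ weakly\*.

The set $\Sigma:=K\cap\operatorname{dir}(F(U)-F(U))$ is compact by Theorem 3.2, and $y^*$ is positive on it. The sequence $(y_n^*)$ is bounded, so it converges uniformly on $\Sigma$. Hence there is $\beta>0$ such that, for large $n$, we have $p_n\in\operatorname{int}U$, $2\varepsilon_n\le\beta$ and

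$$\langle y_n^*,k\rangle\ge\beta\|k\|\quad\text{for all }k\in K\cap(F(U)-F(U)).$$

Fix such an $n$. For $(p,y)\in\operatorname{gph}F$ close to $(p_n,y_n)$, local domination gives $y'\in\mathcal F(p)$ close to $y_n$ with $y'\preceq y$. Therefore

$$\begin{aligned}\langle u_n^*,p-p_n\rangle-\langle y_n^*,y-y_n\rangle&\le2\varepsilon_n(\|p-p_n\|+\|y'-y_n\|)-\beta\|y-y'\|\\&\le2\varepsilon_n(\|p-p_n\|+\|y-y_n\|).\end{aligned}$$

Choose $z_n=(p_n,x_n)\in\operatorname{gph}C$ with $f(z_n)=y_n$. Along a subsequence, $x_n\to x\in S$. Substituting $y=f(z)$ for $z\in\operatorname{gph}C$ near $z_n$ yields

$$(u_n^*,0)-\nabla f(z_n)^*y_n^*\in\widehat N_{c\varepsilon_n}(z_n;\operatorname{gph}C),\qquad c:=2\big(1+\sup_n\|\nabla f(z_n)\|\big).$$

Since $\nabla f(z_n)^*y_n^*\to\nabla f(\bar p,x)^*y^*$, passing to the limit gives (4.2). ∎

### 4.2. The exact range of multipliers

Fix $Y$ and $K$. Call $y^*\in Y^*$ *valid* for a class of objectives if (4.1) holds for every problem that satisfies (H) with $f$ in that class, and every $\bar y\in\mathcal F(\bar p)$.

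**Theorem 4.2.** *The set of multipliers valid for $C^M$ is $K^\#$ if the class is quasianalytic, and is $K^*_{up}$ otherwise. The set of multipliers valid for $C^\infty$ is $K^*_{up}$.*

*Proof.* Elements of $K^*_{up}$ are always valid, by the last sentence of Theorem 3.5. Elements of $K^\#$ are valid in the quasianalytic case, by Theorem 4.1.

It remains to give counterexamples. In both of them $P=X=\mathbb R$, $(\bar p,\bar x,\bar y)=(0,0,0)$, $f$ does not depend on $p$, and $(p,0)\in\operatorname{gph}C$ for $p\ge0$. The right side of (4.1) is then contained in $(-\infty,0]$. We show that the left side is $\mathbb R$.

*Case 1: $y^*\notin K^\#$.* Choose a unit vector $k\in K$ with $\langle y^*,k\rangle\le0$. Put $f(p,x):=xk$ and $C(p):=\{x\mid x^2\le p\}$. Then $\mathcal F(p)=\{-\sqrt p\,k\}$ for $p\ge0$, and for every $u^*\in\mathbb R$,

$$\lim_{p\downarrow0}\frac{u^*p+\sqrt p\,\langle y^*,k\rangle}{p+\sqrt p}=\langle y^*,k\rangle\le0 .$$

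Thus $y^*$ is not valid for any of the classes.

*Case 2: $y^*\in K^\#\setminus K^*_{up}$ and (2.2) fails.* Choose unit vectors $k_j\in K$ with $\langle y^*,k_j\rangle\le2^{-j}$. They have no convergent subsequence, since a limit would be a unit vector of $K$ annihilated by $y^*$. By Lemma 2.3 we may assume that they have biorthogonal functionals $k_j^*$ with $\|k_j^*\|\le\kappa$.

Take a nonzero real $\chi\in C^M$ with compact support, translated so that $\min\operatorname{supp}\chi=0$, and put $\psi(x):=\int_{-\infty}^x\chi^2$. The function $\psi$ is nondecreasing, vanishes exactly on $(-\infty,0]$, and satisfies the $C^M$ bounds on all of $\mathbb R$. Define

$$\gamma_j(x):=2^{-j}\psi(x-1/j),\qquad h(x):=-\sum_{j\ge1}\gamma_j(x)k_j,\qquad\rho(x):=-\langle y^*,h(x)\rangle .$$

Then $h\in C^M$, $h(0)=0$, and $h$ is nonincreasing for $\preceq$. The function $\rho$ is continuous, nondecreasing, and positive for $x>0$. For $x>0$ we have $\gamma_j(x)=-\langle k_j^*,h(x)\rangle\le\kappa\|h(x)\|$, and $\gamma_j(x)=0$ when $j\le1/x$. Therefore

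$$\rho(x)\le\kappa\|h(x)\|\sum_{j>1/x}2^{-j}=o(\|h(x)\|)\quad\text{as }x\downarrow0.\tag{4.3}$$

Put $f(p,x):=h(x)$ and $C(p):=\{x\in[0,1]\mid\rho(x)\le p\}$. For small $p\ge0$ we have $C(p)=[0,x_p]$, where $\rho(x_p)=p$, $x_0=0$ and $x_p\to0$ as $p\downarrow0$. Thus $\mathcal F(p)=\{h(x_p)\}$. By (4.3), for every $u^*\in\mathbb R$,

$$\frac{u^*p-\langle y^*,h(x_p)\rangle}{p+\|h(x_p)\|}=\frac{(u^*+1)\rho(x_p)}{\rho(x_p)+\|h(x_p)\|}\to0\quad\text{as }p\downarrow0 .$$

So $y^*$ is not valid for $C^M$. Taking any non-quasianalytic $M$, for instance $M_j=j!$, shows that it is not valid for $C^\infty$ either. ∎

### 4.3. Convex problems

Here $P$ and $X$ are again arbitrary Banach spaces, and $\partial$ denotes the subdifferential of convex analysis.

**Theorem 4.3.** *Let $\operatorname{gph}C$ be convex, let $f$ be locally Lipschitzian and $K$-convex on $P\times X$, and let $\operatorname{gph}F$ be closed. Let $\bar z\in\operatorname{gph}C$ and $\bar y=f(\bar z)\in\mathcal F(\bar p)$. Suppose that $F(U)\cap V$ is tame for some neighborhoods $U$ of $\bar p$ and $V$ of $\bar y$. Then for every $y^*\in K^\#$,*

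$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)=\bigcup_{(p^*,x^*)\in\partial\langle y^*,f\rangle(\bar z)}\big[p^*+\widehat D^*C(\bar z)(x^*)\big].\tag{4.4}$$

*If this set is nonempty for one $y^*\in K^\#$, then* (4.4) *holds for all $y^*\in K^*$.*

*Proof.* We may take $U$ closed. Local domination holds by Proposition 3.7(ii), and (T) holds with $\ell=0$. By Theorem 3.5(i) and (iii), it suffices to show that $\widehat D^*F(\bar p,\bar y)(y^*)$ equals the right side of (4.4) for every $y^*\in K^*$.

The function $\varphi:=\langle y^*,f\rangle$ is convex and continuous. Let $u^*\in\widehat D^*F(\bar p,\bar y)(y^*)$ and $z=(p,x)\in\operatorname{gph}C$. Put $z_t:=\bar z+t(z-\bar z)$. Since $f$ is calm at $\bar z$, as $t\downarrow0$ we have

$$t\langle u^*,p-\bar p\rangle\le\varphi(z_t)-\varphi(\bar z)+o(t)\le t\big(\varphi(z)-\varphi(\bar z)\big)+o(t).$$

Hence

$$\langle u^*,p-\bar p\rangle\le\varphi(z)-\varphi(\bar z)\quad\text{for all }z=(p,x)\in\operatorname{gph}C.\tag{4.5}$$

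Conversely, (4.5) implies $u^*\in\widehat D^*F(\bar p,\bar y)(y^*)$ directly from the definition. By the Moreau–Rockafellar sum rule, (4.5) is equivalent to

$$(u^*,0)\in\partial\varphi(\bar z)+\widehat N(\bar z;\operatorname{gph}C),$$

which says that $u^*$ belongs to the right side of (4.4). ∎

In the final example $K^*_{up}$ is empty, $f$ is nonsmooth, and there is no calm efficient selection.

**Example 4.4.** Let $P=\mathbb R$, $X=\mathbb R^2$, $Y=L^2[0,1]$ and $K=L^2_+$. Put

$$\theta(p,x_1):=\sqrt{p^2+x_1^2}-x_1+x_1^2,\qquad f(p,x)(t):=\theta(p,x_1)+e^{(x_2-t)^2},$$

$$C(p):=\{x\in[-2,2]^2\mid x_2\ge1+p\},\qquad\bar p=0,\quad\bar x=(0,1).$$

Every scalarization of $f$ is the sum of a semialgebraic and an analytic function, so $f$ is weakly definable on compact boxes. The other hypotheses of Theorem 4.3 are immediate.

For small $p>0$, the unique efficient solution is $(x_1(p),1+p)$, where

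$$\frac{x_1(p)}{\sqrt{p^2+x_1(p)^2}}=1-2x_1(p).$$

Its value is $\bar y+O(p)$, while $x_1(p)/p\to\infty$. So no calm efficient selection exists.

The set $\partial\theta(0,0)$ is the closed unit disk centered at $(0,-1)$, and it meets the first coordinate axis only at the origin. Moreover, $\widehat N(\bar z;\operatorname{gph}C)=\mathbb R_+(1,0,-1)$. Theorem 4.3 therefore gives

$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)=\Big\{\int_0^12(1-t)e^{(1-t)^2}y^*(t)\,dt\Big\}\quad\text{for every }y^*\in L^2_+ .$$
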